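# Adaptive Inference at a Single Test Point in Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for the prediction $\xi^\top\beta$ of a sparse linear model must be valid up to some sparsity level $K$, even though the true sparsity $k$ may be much smaller. How short can the interval be at the sparser models? When the design covariance is unknown and $K$ exceeds the square root of the sample size, the best known upper and lower bounds differ by polynomial factors. We determine the optimal length, and the corresponding testing radius, for every test point $\xi$ and every $k\le K$, up to logarithmic factors. Neither earlier bound is tight in general. We first prove a stronger lower bound, in which the unknown covariance conceals a dense perturbation of the coefficients. We then match it by learning an approximate inverse of the population covariance and estimating the regularization bias that remains. The procedure takes exponential time and beats, by a polynomial factor, the rate believed optimal for efficient algorithms.

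## 1 Introduction

We study inference from $n$ independent observations of the model
$$y_i=x_i^\top\beta+\epsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad \epsilon_i\perp x_i, \tag{1}$$
where $\beta\in\mathbb R^p$ is sparse and $\beta,\Sigma,\sigma$ are unknown. The target is the mean response $\xi^\top\beta$ at a given test point $\xi\in\mathbb R^p$, also called a loading.

Standard intervals for $\xi^\top\beta$ allow for the largest bias that a $K$-sparse vector could cause. Their length is therefore set by the analyst's bound $K$, however sparse $\beta$ really is. Cai and Guo (2017) proved this unavoidable for very sparse and very dense test points. For general test points, the bounds of Xie and Huang (2026) leave a question open once $K\gg\sqrt n/\log p$: **how short can an interval be at $k$-sparse models if it must cover at all $K$-sparse models?**

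We answer it up to logarithmic factors. Order the coordinates so that $|\xi_1|\ge\dots\ge|\xi_p|$, and put $\ell=\log p$ and $q=K\ell/\sqrt n$. The optimal length is
$$R=\frac1{\sqrt n}\max_{m\le p}|\xi_m|\,\psi(m),\qquad \psi(m)=\min\Big\{(1+q)\sqrt m,\ \sqrt{K(\sqrt m+k+q^2)},\ K\Big\}. \tag{2}$$
The first and last terms of $\psi$ are the costs of debiased and plug-in prediction. The middle term is new, and it is the only one that depends on $k$.

Section 2 gives the lower bound and Section 3 constructs the interval. Section 4 combines them and identifies when each earlier bound is tight. All proofs are in the appendices.

### 1.1 Related Work

Cai and Guo (2017) posed the adaptation problem for loadings with $m$ nonzero entries of comparable size. They solved it for $m\lesssim K$ and for $m$ polynomially larger than $K^2$. In both cases the answer does not depend on $k$. Cai, Cai and Guo (2021) formulated the testing version.

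The closest work is Xie and Huang (2026), which treats arbitrary $\xi$. Up to logarithms, their bounds are (2) with $\psi$ replaced by
$$\psi_-(m)=\min\{\sqrt m,K\}+q\sqrt{m\wedge K}\quad\text{(lower)},\qquad \psi_+(m)=\min\{(1+q)\sqrt m,K\}\quad\text{(upper)}.$$
These agree when $q\lesssim1$ and can differ polynomially otherwise. Xie and Huang give low-degree evidence, and a reduction from sparse canonical correlation analysis, that efficient tests cannot improve on $\psi_+$. They attain $\psi_-$ when the covariance has a sparse spiked form. For general covariances they leave open whether any test improves on $\psi_+$.

Several of our tools are established ones. Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The center of our interval is a correction aimed at the test point and computed on held-out data, as in Chernozhukov et al. (2018) and Tripuraneni and Mackey (2020). Robins and van der Vaart (2006) and Nickl and van de Geer (2013) use U-statistics to set the radius of adaptive confidence balls. Our use of fresh batches to shrink a residual geometrically resembles the golfing scheme of Gross (2011). The lower bound combines the covariance perturbation of Ren et al. (2015) and Cai and Guo (2017) with moment matching (Lepski et al., 1999; Cai and Low, 2011).

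### 1.2 Problem Setup

Fix $\alpha\in(0,1/2)$, $\gamma\in(0,1/2)$ and $\Lambda>1$. We work in the setting of Cai and Guo (2017) and Xie and Huang (2026), with the noise bound scaled to one.

**Assumption 1 (Parameter Space).** The data follow (1) with $\vartheta=(\beta,\Sigma,\sigma)\in\Theta(K)$, where
$$\Theta(s)=\{\vartheta:\ \|\beta\|_0\le s,\ \ \Lambda^{-1}I\preceq\Sigma\preceq\Lambda I,\ \ 0<\sigma\le1\}.$$

**Assumption 2 (Scaling).** We have $1\le k\le K$, $K_0\le K\le p^\gamma$ and $K\ell\le c_0n$, for a sufficiently large constant $K_0$ and a sufficiently small constant $c_0\le 1$.

Both assumptions are in force throughout. For $\xi\ne0$ we study two quantities.

- The *adaptive length* $L$ is the infimum of $\sup_{\Theta(k)}\mathbb E|\mathcal I|$ over intervals $\mathcal I$ that cover $\xi^\top\beta$ with probability at least $1-\alpha$ everywhere on $\Theta(K)$.
- The *adaptive separation* $\tau$ is the infimum of those $\Delta$ for which some test has both error probabilities at most $\alpha$ for
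$$H_0:\ \vartheta\in\Theta(K),\ \xi^\top\beta=t_0\qquad\text{against}\qquad H_1:\ \vartheta\in\Theta(k),\ |\xi^\top\beta-t_0|\ge\Delta .$$

Our bounds hold for every $t_0\in\mathbb R$. Unless stated otherwise, constants, including those in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,\gamma,\Lambda$. An unadorned $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product.

## 2 Lower Bounds for Adaptive Inference

Our first result, proved in Appendix B, holds for all procedures regardless of their running time.

**Theorem 1.** For every $m\le p$,
$$\min\{\tau,L\}\gtrsim\frac{|\xi_m|}{\sqrt n}\left[(1+q)\sqrt{m\wedge K}+\min\Big\{(1+q)\sqrt m,\ \sqrt{K(\sqrt m+k/\ell^2)},\ K\Big\}\right]. \tag{3}$$

The first term in the bracket was known. The second can be polynomially larger than $\psi_-(m)$.

To see where it comes from, let $\xi$ consist of $m\gg K$ ones. Place coefficients of size $a/\sqrt n$ on $K$ of these coordinates at random, which moves the target by $Ka/\sqrt n$. With known covariance, a linear statistic detects this once $Ka\gg\sqrt m$. An unknown covariance, however, can conceal any perturbation of $\beta$ whose norm is a small multiple of $q/\sqrt n$, including a dense one. We use a dense perturbation to cancel the *mean* of the sparse prior. This costs only $Ka/\sqrt{mn}$ in norm, much less than cancelling the sparse vector itself.

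The leading visible feature is then the second moment $Ka^2$. It is lost in the noise if $Ka^2\lesssim\sqrt m$. If instead $Ka^2\lesssim k/\ell^2$, a $k$-sparse alternative can imitate it, along with the higher moments.

## 3 Upper Bounds for Adaptive Inference

Split the data into three folds of size $N=\lfloor n/3\rfloor$. On the first fold, compute the pilot
$$\hat\beta\in\operatorname*{argmin}_{\|b\|_0\le K}\ \|y-Xb\|^2+C_0\ell\|b\|_0 \tag{4}$$
for a large constant $C_0$. The second fold is used to invert the covariance and the third to form the interval.

### 3.1 An Approximate Inverse of the Population Covariance

The debiasing program of Javanmard and Montanari (2014) approximately inverts the sample covariance, one direction at a time. We need a guarantee for the population covariance, in all sparse directions at once.

Let $\mathcal V$ be the set of $2K$-sparse unit vectors. Let $\mathcal U$ consist of $\mathcal V$ and at most $p$ further fixed unit vectors. Define
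$$\|A\|_\diamond=\sup_{a\in\mathcal U,\,b\in\mathcal V}|a^\top Ab|.$$
Put $\varrho=1-\Lambda^{-2}$ and $N_t=\lfloor(1-\sqrt\varrho)\varrho^{t/2}N\rfloor$, and let $J$ be the first $t\ge0$ with $N_t=0$. Take disjoint batches of sizes $N_0,\dots,N_{J-1}$ from the second fold, with sample covariances $\hat\Sigma_t$. Starting from $B_0=I$, set
$$B_{t+1}\in\operatorname*{argmin}_{\|B\|\le\varrho^{t+1}}\big\|B-B_t(I-\hat\Sigma_t/\Lambda)\big\|_\diamond,\qquad M=\frac1\Lambda\sum_{t<J}B_t. \tag{5}$$

**Theorem 2.** We always have $\|M\|\le\Lambda$. With probability at least $1-\alpha/(4p^2)$,
$$\|M\Sigma-I\|_\diamond\lesssim\sqrt{K\ell/n}.$$

The proof is in Appendix C.1. No sparsity is assumed of $\Sigma$ or $\Sigma^{-1}$, and $M$ need not be close to $\Sigma^{-1}$. The recursion follows the Neumann series for $\Sigma^{-1}$, projecting each term onto an operator norm ball. The error made at one step is never multiplied by $\Sigma$ afterwards, so it only has to be small in $\|\cdot\|_\diamond$.

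### 3.2 An Interval That Estimates Its Own Bias

Fix a decomposition $\xi=u+v+w$, and include $u/\|u\|$ in $\mathcal U$ if $u\ne0$. We correct the bias along $u$, estimate a bound on it along $v$, and use a worst-case bound along $w$. On the third fold, compute
$$Z_i=Mx_i(y_i-x_i^\top\hat\beta),\qquad \bar Z=\frac1N\sum_iZ_i,\qquad U=\frac1{N(N-1)}\sum_{i\ne j}\langle v\circ Z_i,\,v\circ Z_j\rangle .$$
Let $\hat Q=\min\{U_+,\ \|v\|_\infty^2K\ell/n\}$ and
$$W=\frac1{\sqrt n}\Big[(1+q)\|u\|+\sqrt K\big(\|v\|_4+q\|v\|_\infty\big)+K\sqrt\ell\,\|w\|_\infty\Big].$$
For a large constant $C_1$, our interval is
$$\mathcal I=\xi^\top\hat\beta+u^\top\bar Z\ \pm\ C_1\Big(W+\sqrt{K\hat Q}\Big). \tag{6}$$

**Theorem 3.** The interval (6) has coverage at least $1-\alpha$ on $\Theta(K)$. For every $1\le k\le K$,
$$\sup_{\Theta(k)}\mathbb E|\mathcal I|\lesssim W+\|v\|_\infty\sqrt{Kk\ell/n}.$$

The proof, in Appendix C.2, rests on a one-sided comparison. Write $\delta=\beta-\hat\beta$. The statistic $U$ estimates $\|v\circ M\Sigma\delta\|^2$, which may be far from $\|v\circ\delta\|^2$. Theorem 2 nevertheless shows that $M\Sigma\delta$ is close to $\delta$ on the unknown support of $\delta$. The remaining coordinates can only widen the interval, and at $k$-sparse models they contribute little because $\|\delta\|$ is small.

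## 4 The Optimal Rate

The two bounds together give our main result. It and its corollary are proved in Appendix D.

**Theorem 4.** For every $\xi\neq0$ and every $1\le k\le K$, with $R$ as in (2),
$$R/\ell\ \lesssim\ \tau,\,L\ \lesssim\ \sqrt\ell\,R .$$
Moreover, a single interval that does not depend on $k$ has coverage at least $1-\alpha$ on $\Theta(K)$ and expected length $\lesssim\ell R$ on $\Theta(k)$ for all $k\le K$.

For the loadings between the two regimes of Cai and Guo (2017), the bounds match up to constants when $k$ is small.

**Corollary 1.** Suppose that $\xi$ has $m\le K^2$ nonzero entries, with $|\xi_1|\le\bar c\,|\xi_m|$, and that $k\ell\le\sqrt m+q^2$. Then, with constants that also depend on $\bar c$,
$$\tau\asymp L\asymp\frac{\|\xi\|_\infty}{\sqrt n}\min\Big\{(1+q)\sqrt m,\ \sqrt K\,(m^{1/4}+q)\Big\}.$$

To interpret these results, let $\xi$ consist of $m$ ones, let $\sqrt n\ll K\ll n$, and ignore logarithms. For $k=1$ there are four regimes.

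| Support size $m$ | Optimal rate | Earlier bound that is tight |
|---|---|---|
| $m\le\max\{K,\,n^2/K^2\}$ | $K\sqrt m/n$ | upper (both if $m\le K$) |
| $K\ll m\le K^4/n^2$ | $K^{3/2}/n$ | lower |
| $\max\{n^2/K^2,\,K^4/n^2\}\ll m\ll K^2$ | $m^{1/4}\sqrt{K/n}$ | neither |
| $m\ge K^2$ | $K/\sqrt n$ | both |

First, there is a transition at $K=n^{2/3}$. Below it, ordinary debiasing stays optimal for some $m\gg K$. Above it, the second row appears and debiasing is suboptimal as soon as $m\gg K$.

Second, both earlier bounds can be loose at once. For $K=n^{2/3}$ and $m=n$, they give $1\lesssim\tau\lesssim n^{1/6}$, while the true rate is $n^{1/12}$.

Third, partial adaptation is possible. In the same example, the rate for $\sqrt n\le k\le K$ is $\sqrt{Kk/n}$. This is the geometric mean of the plug-in lengths $k/\sqrt n$ and $K/\sqrt n$.

Finally, the efficient rate $\psi_+$ is statistically suboptimal exactly when
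$$k\ll K\qquad\text{and}\qquad\max\{K,\ n^2/K^2,\ nk/K\}\ll m\ll K^2 .$$
If the computational barrier proposed by Xie and Huang (2026) holds, this is the region with a statistical-computational gap.

## 5 Discussion and Future Work

We determined the cost of unknown sparsity for inference at an arbitrary test point with unknown design covariance. Our general bounds differ by a factor $\log^{3/2}p$, and removing it outside the setting of Corollary 1 remains open. So does the range $K\gtrsim\sqrt p$, where our covariance perturbation becomes detectable. We prove no computational lower bound. The search over sparse supports in (5) is the main obstacle to an efficient implementation, and it would be useful to identify covariance classes for which it can be relaxed.

## A Notation

We write $P_\vartheta$ for the law of the sample and $P_\Pi$ for its mixture under a prior $\Pi$. The orthonormal Hermite polynomials are $H_j$. Minimizers are chosen measurably. Since $K_0$ is large, so is $p$, and $K^2\le p/2$.

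For $\eta\in\mathbb R^p$, let $\vartheta(\eta)$ be the model in which $y\sim\mathcal N(0,1)$ and $x\mid y\sim\mathcal N(y\eta,I)$. Gaussian conditioning shows that it has the form (1), with
$$\Sigma_\eta=I+\eta\eta^\top,\qquad\sigma_\eta^2=\frac1{1+\|\eta\|^2},\qquad\beta_\eta=\sigma_\eta^2\,\eta .$$

## B Proofs for Section 2: Lower Bounds for Adaptive Inference

Throughout this appendix, $\varepsilon=(1-2\alpha)/5$. The proof uses Lemmas 1 and 2, which are stated and proved in Appendix B.2.

### B.1 Theorem 1

*Reduction to two priors.* Call $\Delta$ *hidden* if there are a number $t$ and priors $\Pi_0,\Pi_1$ on models of the form (1) such that
$$\Pi_0\{\vartheta\in\Theta(K-1),\ \xi^\top\beta=t\}\ge1-\varepsilon,$$
$$\Pi_1\{\vartheta\in\Theta(k-1),\ |\xi^\top\beta-t|\ge\Delta\}\ge1-\varepsilon,$$
and $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le2\varepsilon$. We claim that then $\tau\ge\Delta$ and $L\ge\varepsilon\Delta$.

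Add $(t_0-t)e_1/\xi_1$ to every coefficient vector. This acts on the data by a fixed bijection, increases sparsity by at most one, and replaces $t$ by $t_0$. A test with errors at most $\alpha$ at separation $\Delta$ would force $1-2\alpha-2\varepsilon\le2\varepsilon$, which is false.

Likewise, a valid interval contains $t_0$ with probability at least $1-\alpha-\varepsilon$ under $P_{\Pi_0}$, and hence at least $1-\alpha-3\varepsilon$ under $P_{\Pi_1}$. So under $\Pi_1$, with probability at least $1-2\alpha-4\varepsilon=\varepsilon$, the parameter lies in $H_1$ and the interval contains both $t_0$ and $\xi^\top\beta$. This proves the claim.

The bracket in (3) is constant for $m\ge K^2$, so we may assume $m\le K^2\le p/2$. We may also assume $\xi_m\neq0$ and rescale so that $|\xi_m|=1$. Let $S=\{1,\dots,m\}$, so that $|\xi_j|\ge1$ on $S$. Let $c_*$ be the constant of Lemma 1.

*The first term.* Put $r=\min\{m,\lfloor K/4\rfloor\}$. Let $\Pi_0$ be the prior given by Lemma 1 for $\eta=0$ and
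$$h_j=-c_*\operatorname{sign}(\xi_j)\frac{1+q}{\sqrt{nr}}\,\mathbf 1\{j\le r\}.$$
Its atoms lie in $\Theta(K-1)$ and share the target value $-\xi^\top h\ge c_*(1+q)\sqrt{r/n}$. Taking $\Pi_1$ to be the point mass at $(0,I,1)$ shows that this value is hidden. This gives the first term of (3), which dominates the second when $m\le K$.

*The second term.* Now let $K<m\le K^2$, so that $r=\lfloor K/4\rfloor$. Let $\kappa>0$ be a small constant, chosen after $c_*$. Below, $C$ does not depend on $\kappa$. Set
$$\pi=\frac{\kappa K}m,\qquad a=\min\left\{\frac12,\ \frac{(1+q)\sqrt m}K,\ \sqrt{\frac{\max\{\sqrt m,\ k/\ell^2\}}K}\right\}. \tag{7}$$
The second term of (3) is of order $Ka$. If $\kappa Ka<4\sqrt K$, it is bounded by a constant times the first term. We therefore assume $\kappa Ka\ge4\sqrt K$.

Take $G_0,G_1$ from Lemma 2, with common mean $\mu$. Under hypothesis $i\in\{0,1\}$, draw $V_1,\dots,V_m$ independently from $G_i$. Put $\eta_j=V_j/(\xi_j\sqrt n)$ on $S$ and $\eta_j=0$ elsewhere. Define
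$$T_0=\sigma_\eta^2\sum_{j\in S}(V_j+a\pi),\qquad T_1=\sigma_\eta^2\sum_{j\in S}V_j,$$
and their deterministic counterparts
$$\bar T_0=\frac{m\mu+\kappa Ka}{1+\mathbb E_0\|\eta\|^2},\qquad\bar T_1=\frac{m\mu}{1+\mathbb E_1\|\eta\|^2}.$$
Lemma 2(i) gives
$$\mathbb E_i\|\eta\|^2\le C\kappa,\qquad \operatorname{Var}_i\Big(\sum_jV_j\Big)\le C\kappa K,\qquad \operatorname{Var}_i\big(\|\eta\|^2\big)\le\frac{C\kappa K}{n^2},$$
as well as $|m\mu|+\kappa Ka\le C\kappa K\le n$. Since $x\mapsto1/(1+x)$ is 1-Lipschitz on $[0,\infty)$, it follows that $\mathbb E_i|T_i-\bar T_i|\le C\sqrt{\kappa K}$. By Lemma 2(ii), either $\mu=0$ or the two denominators agree. In both cases,
$$\bar T_0-\bar T_1\ge\kappa Ka/2. \tag{8}$$

Let $\mathcal E_i$ be the event on which all of the following hold:

- $\|\eta\|\le c_*$;
- $|T_i-\bar T_i|\le\kappa^{1/4}\sqrt K$;
- at most $K/4$ of the $V_j$ differ from $-a\pi$ (if $i=0$), or fewer than $k$ of the $V_j$ are nonzero (if $i=1$).

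By Markov's inequality and Lemma 2(i), each $\mathcal E_i$ has probability at least $1-\varepsilon$ when $\kappa$ is small.

Let $\Pi_1$ be the law of $\vartheta(\eta)$ under hypothesis 1. On $\mathcal E_1$, this model lies in $\Theta(k-1)$ and has $\sqrt n\,\xi^\top\beta_\eta=T_1$. By (8) and $\sqrt K\le\kappa Ka/4$, we have $T_1\le\bar T_0-\kappa Ka/4$ there.

To define $\Pi_0$, draw $\eta$ under hypothesis 0. Outside $\mathcal E_0$, output $\vartheta(\eta)$. On $\mathcal E_0$, draw from the prior of Lemma 1 with
$$h_j=\frac1{\xi_j\sqrt n}\left(-\sigma_\eta^2a\pi+\frac{T_0-\bar T_0}r\,\mathbf 1\{j\le r\}\right),\qquad j\in S.$$
The lemma applies because, for small $\kappa$,
$$\sqrt n\|h\|\le a\pi\sqrt m+\frac{|T_0-\bar T_0|}{\sqrt r}\le\kappa(1+q)+3\kappa^{1/4}\le c_*(1+q).$$
The $j$th coordinate of $\beta_\eta-h$ vanishes whenever $j>r$ and $V_j=-a\pi$, so $\|\beta_\eta-h\|_0\le K/2$. Also $\sqrt n\,\xi^\top(\beta_\eta-h)=\bar T_0$ exactly. On $\mathcal E_0$, the output therefore lies in $\Theta(K-1)$ and has target value $\bar T_0/\sqrt n$.

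Finally, Lemma 1, convexity of total variation and Lemma 2(iii) give
$$\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le\varepsilon+C\kappa+2/p\le2\varepsilon.$$
Hence $\kappa Ka/(4\sqrt n)$ is hidden. ∎

### B.2 Supporting Lemmas

The first lemma extends the construction of Ren et al. (2015) and Cai and Guo (2017). The perturbation $h$ may be dense.

**Lemma 1.** There is a constant $c_*\in(0,\sqrt{\Lambda-1})$ with the following property. Let $\eta$ and $h$ be supported on a set $S$ with $|S|\le p/2$. Suppose that $\|\eta\|\le c_*$ and $\|h\|\le c_*(1+q)/\sqrt n$. Then there is a prior $\Pi$ with $\mathrm{TV}(P_\Pi,P_{\vartheta(\eta)})\le\varepsilon$. Its atoms satisfy the covariance and noise constraints of Assumption 1, and their coefficient vectors have the form
$$\beta_\eta-h+g,\qquad\|g\|_0\le K/4,\qquad\xi^\top g=0.$$

*Proof.* Write $(\beta,\Sigma,\sigma)=\vartheta(\eta)$. For small $c_*$ we have $\sigma^2\ge1/2$ and $I\preceq\Sigma\preceq\min\{2,\Lambda\}I$.

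If $q\le1$ or $h=0$, use the single atom $(\beta-h,\Sigma,\sigma)$. The Kullback–Leibler divergence is $nh^\top\Sigma h/(2\sigma^2)\le8c_*^2$, and Pinsker's inequality finishes the proof.

Otherwise, define $b>0$ by $b^4=h^\top\Sigma h$. Then $b^2\le3c_*K\ell/n\le3c_*$.

Pair up the coordinates outside $S$. On each pair choose a unit vector orthogonal to $\xi$. This gives at least $p/5$ orthonormal 2-sparse vectors. From them, form $s=\lfloor K/8\rfloor$ disjoint groups of size $d=\lfloor p/(5s)\rfloor$. Choose one vector uniformly from each group, independently, and let $z$ be their sum divided by $\sqrt s$. Then $\|z\|=1$, $\|z\|_0\le K/4$ and $\xi^\top z=0$. For an independent copy $z'$, the variable $s\langle z,z'\rangle$ is $\mathrm{Binomial}(s,1/d)$.

Under $\vartheta(\eta)$, the variables $x_S$, $x_{S^c}$ and $e=y-x^\top\beta$ are independent, and $x_{S^c}$ is standard normal. Define the following function of $(x_S,y)$:
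$$\zeta=\frac{h^\top x}b+\frac{b-b^3}{\sigma^2}\,e,\qquad\rho^2:=\operatorname{Var}\zeta=b^2+\frac{(b-b^3)^2}{\sigma^2}\le3b^2.$$
Given $z$, keep the law of $(x_S,y)$ and draw
$$x_{S^c}\mid(x_S,y)\sim\mathcal N(\zeta z,\ I-\rho^2zz^\top).$$
The new law is centered Gaussian, with $\operatorname{Cov}(x_{S^c})=I$ and $\operatorname{Cov}(x_S,x_{S^c})=(\Sigma h)z^\top/b$. This block has norm at most $\sqrt2\,b$, so the covariance constraint holds for small $c_*$.

Consider the residual $e'=y-x^\top(\beta-h+bz)=e+h^\top x-bz^\top x$. Under the new law,
$$\operatorname{Cov}(x_S,e')=\Sigma h-\Sigma h=0,\qquad\operatorname{Cov}(x_{S^c},e')=\{(b-b^3)+b^3-b\}z=0.$$
The new law is therefore a model (1) with coefficient vector $\beta-h+bz$ and noise variance $\sigma^2+b^4-b^2\in(0,1]$. Let $\Pi$ be its distribution as $z$ varies.

By Mehler's formula, the likelihood ratio of one observation against $\vartheta(\eta)$ is $\sum_j\rho^jH_j(\zeta/\rho)H_j(z^\top x)$. Under $\vartheta(\eta)$, the ratios for $z$ and $z'$ have inner product $(1-\rho^2\langle z,z'\rangle)^{-1}$. Since $\rho^2\le1/2$,
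$$1+\chi^2(P_\Pi,P_{\vartheta(\eta)})=\mathbb E(1-\rho^2\langle z,z'\rangle)^{-n}\le\mathbb Ee^{2n\rho^2\langle z,z'\rangle}\le\exp\Big\{\frac sd\big(e^{2n\rho^2/s}-1\big)\Big\}.$$
Here $s/d\le K^2/p\le p^{2\gamma-1}$ and $2n\rho^2/s\le c'\ell$, where $c'=288c_*$. If $c'\le1-2\gamma$, convexity gives $p^{c'}-1\le c'p^{1-2\gamma}/(1-2\gamma)$. Thus $\chi^2\le e^{c'/(1-2\gamma)}-1$, which is at most $\varepsilon^2$ for small $c_*$. ∎

**Lemma 2.** Let $K<m\le p$ and $0<\kappa\le1/8$, and let $\pi,a$ be as in (7). There are distributions $G_0,G_1$ on $[-1,1]$ with the following properties, where $C$ is absolute.

(i) $mG_0\{V\ne-a\pi\}\le C\kappa K$ and $mG_1\{V\ne0\}\le C\kappa k$. Also $m\,\mathbb E_{G_i}V^2\le C\kappa K$ for $i=0,1$.

(ii) The means agree. Either they are zero or the second moments agree as well.

(iii) Suppose $|\xi_j|\ge1$ for $j\le m$. Let $\eta_j=V_j/(\xi_j\sqrt n)$ for $j\le m$, with $V_j$ drawn independently from $G_i$, and let $\eta_j=0$ otherwise. The two resulting mixtures of $P_{\vartheta(\eta)}$ are within $C\kappa+2/p$ in total variation.

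*Proof.* We first reduce (iii) to a sequence model. The response vector $\mathbf y$ is standard normal under both mixtures, so $\|\mathbf y\|\le2\sqrt n$ except with probability $e^{-n/2}\le1/p$. Given $\mathbf y$ and $\eta$, the columns of the design are independent with laws $\mathcal N(\eta_j\mathbf y,I_n)$. Their projections on $\mathbf y/\|\mathbf y\|$ are sufficient. It is therefore enough to show the following for any fixed $|\lambda_j|\le2$: the two products over $j\le m$ of the mixtures $\mathcal N(\lambda_jV_j,1)$ are within $C\kappa+1/p$.

Let $G$ be the law of $a(B-\pi)$, where $B\sim\mathrm{Bernoulli}(\pi)$. It has mean zero, second moment at most $\pi a^2$, and support in $[-1/2,1/2]$.

*Case 1: $\sqrt m\ge k/\ell^2$.* Then $Ka^2\le\sqrt m$. Take $G_0=G$ and $G_1=\delta_0$, so that (i) and (ii) are immediate. For independent $V,V'\sim G$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives
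$$1+\chi^2=\prod_{j\le m}\mathbb Ee^{\lambda_j^2VV'}\le\exp(16m\pi^2a^4)\le e^{16\kappa^2}.$$
This proves (iii).

*Case 2: $\sqrt m<k/\ell^2$.* Then $Ka^2\le k/\ell^2$. Let $D=\lceil4\ell+11\rceil$. For a polynomial $f$ of degree at most $D$, Bernstein's inequality states that
$$|f'(x)|\le\frac{D}{\sqrt{c^2-x^2}}\,\sup_{[-c,c]}|f|\qquad(|x|<c).$$
Apply it to $f$ with $c=1$ and to $f'$ with $c=3/4$. This gives $|f''|\le3D^2\sup_{[-1,1]}|f|$ on $[-1/2,1/2]$. Since $G$ is centered,
$$\Big|\int f\,dG-f(0)\Big|\le\tfrac32D^2\pi a^2\sup_{[-1,1]}|f|.$$
By the Hahn–Banach and Riesz theorems, this linear functional is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$ of total variation at most $\frac32D^2\pi a^2$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $\omega$. It satisfies $m\omega\le D^2\kappa Ka^2\le C\kappa k$. Define
$$G_0=\frac{G+\nu_-}{1+\omega},\qquad G_1=\frac{\delta_0+\nu_+}{1+\omega}.$$
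These distributions satisfy (i), and their moments agree through order $D$, which gives (ii).

The density of the mixture $\mathcal N(\lambda V,1)$ relative to $\mathcal N(0,1)$ is $\sum_j\mathbb E[(\lambda V)^j]H_j/\sqrt{j!}$. By Cauchy–Schwarz, the two mixtures for one coordinate satisfy
$$\mathrm{TV}^2\le\sum_{j>D}\frac{4^j}{j!}\le e^{4e-D}\le p^{-4}.$$
Summing the distances over $m\le p$ coordinates proves (iii). ∎

## C Proofs for Section 3: Upper Bounds for Adaptive Inference

### C.1 Theorem 2

Since $\|B_t\|\le\varrho^t$, we have $\|M\|\le1/\{\Lambda(1-\varrho)\}=\Lambda$.

Let $E_t=B_{t+1}-B_t(I-\Sigma/\Lambda)$. Because $\|I-\Sigma/\Lambda\|\le\varrho$, the matrix $B_t(I-\Sigma/\Lambda)$ is feasible in (5). The triangle inequality then gives
$$\|E_t\|_\diamond\le\frac2\Lambda\|B_t(\hat\Sigma_t-\Sigma)\|_\diamond .$$
Summing the identities $B_t\Sigma/\Lambda=B_t-B_{t+1}+E_t$ yields
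$$M\Sigma-I=-B_J+\sum_{t<J}E_t .$$
By the definition of $J$, we have $\|B_J\|_\diamond\le\varrho^J\lesssim n^{-2}$, and $N_t\gtrsim\varrho^{t/2}n$ for $t<J$.

The matrix $B_t$ is independent of batch $t$. Apply Lemma 3 conditionally on $B_t$ with $x=C(t+1)K\ell$. For a large constant $C$, the failure probabilities sum to at most $\alpha/(4p^2)$. Outside the failure events,
$$\sum_{t<J}\|E_t\|_\diamond\lesssim\sum_{t\ge0}\left(\varrho^{3t/4}\sqrt{\frac{(t+1)K\ell}n}+\varrho^{t/2}\,\frac{(t+1)K\ell}n\right)\lesssim\sqrt{\frac{K\ell}n}.\qquad∎$$

### C.2 Theorem 3

Let $\mathcal G$ be the event on which the conclusions of Theorem 2 and Lemma 4 hold. It depends only on the first two folds, and $\mathbb P(\mathcal G^c)\le\alpha/(2p^2)$. Condition on those folds and assume that $\mathcal G$ occurs. Put
$$\delta=\beta-\hat\beta,\qquad A=\operatorname{supp}\delta,\qquad\nu=M\Sigma\delta,\qquad Q=\|v\circ\nu\|^2.$$
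Then $|A|\le2K$ and $\|\delta\|\lesssim\sqrt{K\ell/n}$. Since $K\ell/n=q/\sqrt n$, Theorem 2 gives
$$|u^\top(\nu-\delta)|\lesssim\|u\|\,q/\sqrt n,\qquad\|(\nu-\delta)_A\|\lesssim q/\sqrt n. \tag{9}$$

*Moments.* The $Z_i$ are independent with mean $\nu$. For a unit vector $a$, Cauchy–Schwarz and Gaussian fourth moments give
$$\operatorname{Var}(a^\top Z_i)\le3\Lambda^3(\sigma^2+\Lambda\|\delta\|^2)\le C.$$
Hence $\Gamma=\operatorname{Cov}(v\circ Z_i)$ satisfies $0\preceq\Gamma\preceq C\operatorname{diag}(v)^2$, and so $\|\Gamma\|\le\|\Gamma\|_F\le C\|v\|_4^2$. Write $\omega=\|v\|_4^2/n$. Hoeffding's decomposition gives
$$\mathbb EU=Q,\qquad\operatorname{Var}U=\frac4N(v\circ\nu)^\top\Gamma(v\circ\nu)+\frac{2\|\Gamma\|_F^2}{N(N-1)}\lesssim\omega Q+\omega^2. \tag{10}$$

*Coverage.* Let $\lambda\ge1$. By Chebyshev's inequality, except with conditional probability $\alpha/(2\lambda^2)$,
$$|u^\top(\bar Z-\nu)|\le C\lambda\|u\|/\sqrt n\qquad\text{and}\qquad|U-Q|\le C\lambda(\sqrt{\omega Q}+\omega).$$
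The second inequality implies $Q\le2U_++C\lambda^2\omega$. The error of the center of (6) is
$$u^\top(\delta-\bar Z)+v^\top\delta+w^\top\delta.$$
By (9), the first term is $O(\lambda(1+q)\|u\|/\sqrt n)$. The third is at most $\sqrt{2K}\|w\|_\infty\|\delta\|\lesssim K\sqrt{\ell/n}\,\|w\|_\infty$ in absolute value. For the second, (9) gives
$$|v^\top\delta|\le\sqrt{2K}\,\|(v\circ\delta)_A\|\le\sqrt{2K}\Big(\sqrt Q+\|v\|_\infty\|(\nu-\delta)_A\|\Big)\lesssim\sqrt{KU_+}+\lambda W.$$
We also have $|v^\top\delta|\lesssim K\sqrt{\ell/n}\,\|v\|_\infty$. Taking the smaller bound replaces $U_+$ by $\hat Q$. Thus, for large $C_1$, on $\mathcal G$,
$$\mathbb P\Big(\text{absolute error}>C_1\lambda\big(W+\sqrt{K\hat Q}\big)\ \Big|\ \text{first two folds}\Big)\le\frac\alpha{2\lambda^2}. \tag{11}$$
Setting $\lambda=1$ and adding $\mathbb P(\mathcal G^c)$ proves coverage.

*Length.* Suppose that $\vartheta\in\Theta(k)$. On $\mathcal G$, Lemma 4 gives $Q\le\Lambda^4\|v\|_\infty^2\|\delta\|^2\lesssim\|v\|_\infty^2k\ell/n$. By (10), the conditional mean of $U_+$ is $O(Q+\omega)$. On $\mathcal G^c$ we use the truncation in $\hat Q$. Together these give
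$$\mathbb E\hat Q\lesssim\frac{\|v\|_4^2+\|v\|_\infty^2k\ell}n+\frac{\|v\|_\infty^2K\ell}{p^2n}\lesssim\frac{\|v\|_4^2+\|v\|_\infty^2k\ell}n .$$
Jensen's inequality completes the proof. ∎

## D Proofs for Section 4: The Optimal Rate

Any upper bound from Theorem 3 also bounds $\tau$. Construct the interval with $\alpha/2$ in place of $\alpha$, let $\bar L$ bound its expected length on $\Theta(k)$, and reject when $t_0\notin\mathcal I$. At separation $2\bar L/\alpha$, acceptance requires either noncoverage or $|\mathcal I|\ge2\bar L/\alpha$. Each has probability at most $\alpha/2$, so $\tau\le2\bar L/\alpha$.

### D.1 Theorem 4

For $m\le K$, the bracket in (3) is at least $\psi(m)$. For $m>K$,
$$\psi(m)\le q\sqrt K+\min\Big\{(1+q)\sqrt m,\ \sqrt{K(\sqrt m+k)},\ K\Big\},$$
which is at most $\ell$ times the bracket. This proves the lower bound.

For the upper bound, assign coordinate $m$ of $\xi$ to $u$, $v$ or $w$ according to whether the first, second or third term attains the minimum in $\psi(m)$. Break ties arbitrarily. Use $|\xi_m|\le\sqrt nR/\psi(m)$ and $\sum_{m\le p}1/m\le2\ell$ to obtain
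$$(1+q)\|u\|\le\sqrt{2\ell n}\,R,\qquad\sqrt K\|v\|_4\le(2\ell)^{1/4}\sqrt n\,R,$$
$$\sqrt{K(k+q^2)}\,\|v\|_\infty\le\sqrt n\,R,\qquad K\|w\|_\infty\le\sqrt n\,R.$$
Theorem 3 now gives expected length $O(\sqrt\ell R)$.

For the last claim, form this decomposition for each power of two $k'\le K$. There are at most $2\ell$ of them. Include all their normalized nonzero vectors $u$ in $\mathcal U$, so that the intervals share $\hat\beta$, $M$ and $\mathcal G$. Multiply each half-width by $\lambda=\sqrt{2\ell}$ and intersect the intervals. By (11) and a union bound, the intersection has coverage at least $1-\alpha$. On $\Theta(k)$, the member with $k'\le k<2k'$ has expected length $O(\ell R)$, because $\psi$ is nondecreasing in $k$. ∎

### D.2 Corollary 1

The upper bound is Theorem 3 with $u=\xi$ or with $v=\xi$, using $\sqrt{k\ell}\le m^{1/4}+q$. For $m\le K$, the lower bound is the first term of (3). For $K<m\le K^2$, we have $\sqrt Km^{1/4}\le K$, so the bracket in (3) is at least
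$$q\sqrt K+\min\{(1+q)\sqrt m,\ \sqrt Km^{1/4}\}\ \ge\ \min\{(1+q)\sqrt m,\ \sqrt K(m^{1/4}+q)\}.\qquad∎$$

## E Auxiliary Lemmas

Both lemmas are standard. For the second, see Bunea et al. (2007).

**Lemma 3.** Let $\hat\Sigma$ be the sample covariance of $N'$ independent $\mathcal N(0,\Sigma)$ vectors, with $\|\Sigma\|\le\Lambda$. For a fixed matrix $B$ and any $x\ge K\ell$, with probability at least $1-e^{-x}$,
$$\|B(\hat\Sigma-\Sigma)\|_\diamond\lesssim\|B\|\left(\sqrt{x/N'}+x/N'\right).$$

*Proof.* Each of $\mathcal U$ and $\mathcal V$ is contained in a union of at most $2p^{2K}$ subspaces of dimension at most $2K$. Take a $1/4$-net of size at most $9^{2K}$ in each unit sphere. The supremum of a bilinear form over two such spheres is at most twice its maximum over their nets. There are at most $e^{CK\ell}$ pairs $(a,b)$ of net points. For each pair, $(a^\top Bx_i)(b^\top x_i)$ has sub-exponential norm at most $C\Lambda\|B\|$. Bernstein's concentration inequality and a union bound give the claim. ∎

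**Lemma 4.** For a sufficiently large $C_0$ and any $\vartheta\in\Theta(K)$, the pilot (4) satisfies $\|\hat\beta-\beta\|^2\lesssim\|\beta\|_0\,\ell/n$ with probability at least $1-\alpha/(4p^2)$.

*Proof.* Let $\mathsf P_A$ project onto the span of the design columns indexed by $A$. Given $X$, the variable $\|\mathsf P_A\epsilon\|^2$ is stochastically dominated by $\chi^2_{|A|}$. Use $\mathbb P(\chi_d^2>x)\le2^{d/2}e^{-x/4}$ and a union bound over $A$. For large $C_0$, with probability at least $1-\alpha/(8p^2)$,
$$2\|\mathsf P_A\epsilon\|^2\le C_0\ell|A|\qquad\text{for all }A.$$
Let $\delta=\beta-\hat\beta$ and $A=\operatorname{supp}\delta$, so that $|A|\le\|\beta\|_0+\|\hat\beta\|_0$. Comparing the objective at $\hat\beta$ and at $\beta$ gives
$$\|X\delta\|^2\le\tfrac12\|X\delta\|^2+2\|\mathsf P_A\epsilon\|^2+C_0\ell\big(\|\beta\|_0-\|\hat\beta\|_0\big).$$
Hence $\|X\delta\|^2\le4C_0\ell\|\beta\|_0$.

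Apply Lemma 3 with $B=I$ and $x=CK\ell$. For small $c_0$, with probability at least $1-\alpha/(8p^2)$, every $2K$-sparse vector $b$ satisfies $\|Xb\|^2\ge N\|b\|^2/(2\Lambda)$. Taking $b=\delta$ finishes the proof. ∎
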